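# How many Gaussian process neurons does minimax regression need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process network (GNet) gives each neuron its own random activation function. We study how many such neurons are needed to learn all $s$-Hölder functions of $p$ variables at the minimax rate. The results concern the exact posterior, with half-integer Matérn activations, a clipped output, and a nugget larger than the noise variance. Suppose that $s\ge2$, the Matérn smoothness is at least $5/2$, and the hyperprior has heavy tails. Then one architecture with $O(p^2s\log^5(ps))$ neurons, independent of the sample size, attains the rate $n^{-2s/(2s+p)}$ with no logarithmic factor and adapts to every smaller smoothness. Conversely, under the uniform design and any fixed hyperprior, a GNet with $L$ layers and $m$ neurons attains this rate only if $s\lesssim p^3Lm^{1/p}$. For fixed $p$, bounded depth therefore requires at least order $s^p$ neurons, while the least number over all depths lies between the orders $s^{p/(p+1)}$ and $s\log^5s$.

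## 1 Introduction

Risk bounds for neural networks usually let the network grow with the sample size. Networks with learned activations, such as Kolmogorov–Arnold networks [16] and the GNet of Gu [10], offer another resource, since a single neuron can absorb more information as data accumulate. How far can this resource replace network size?

Gu [10] obtains the minimax Sobolev rate, up to an optimization error, for one-layer GNets whose width grows polynomially with $n$. With Matérn-$\nu$ activations, that result covers $\nu\le s\le\nu+p/2$. The same paper observes polynomial error decay in experiments with fixed architectures, and leaves both this observation and multilayer risk bounds for further study.

Related theory does not settle the question. Kolmogorov's superposition theorem [13] and its digit-based variants [25] use few neurons but irregular outer functions. Fixed-size approximation and regression results are also known for specially constructed activations [5, 19]. Deep Gaussian process (GP) priors attain minimax rates up to logarithms [8, 9], but their units are already multivariate GPs. Nagler [21] recently removed the logarithms for ReLU networks whose size grows with $n$. Lower bounds for spline networks [22] count the coefficients inside the activations, so they do not rule out a fixed number of neurons.

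Our first contribution is a small fixed architecture that is exactly rate optimal. The standard way to approximate a smooth function is to retrieve its local Taylor coefficients one by one [17, 21]. For fixed $p$ there are of order $s^p$ coefficients. We show that a deep GNet can evaluate the local polynomial without retrieving them, using a number of neurons nearly linear in $s$ and polynomial in $p$. With a heavy-tailed hyperprior, a clipped output and an inflated nugget, its posterior attains the minimax rate under every design distribution. This holds for the Matérn-$5/2$ kernel used in [10], however large $s$ is.

Our second contribution is a converse for the same posterior, valid for every architecture and every hyperprior that does not depend on $n$. Under the uniform design, each architecture saturates on some infinitely differentiable function. The result is in the spirit of Vitushkin's theorem on smooth superpositions [29]. Here, however, the activations are rough, and unbounded weights can amplify their roughness. We handle this through the state-space representation of Matérn processes, which [10] uses for computation. Together, the two results place the exponent of $s$ in the optimal neuron count between $p/(p+1)$ and $1$. At bounded depth this exponent is at least $p$.

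Section 2 defines the model and relates risk to prior mass. Section 3 develops the construction. Section 4 gives the upper and lower bounds, and Section 5 discusses their scope. All proofs are in the Supplementary Material, which follows the references.

## 2 Gaussian process networks and their predictive risk

Let $\mathcal X=[0,1]^p$. An architecture consists of widths $d_1,\dots,d_L$ and has $m=\sum_l d_l$ neurons. Starting from $\mathbf z_0(\mathbf x)=\mathbf x$, define

$$
z_{l,j}(\mathbf x)=Z_{l,j}\big(\beta_{l,j}\mathbf w_{l,j}^T\mathbf z_{l-1}(\mathbf x)\big),\qquad
f(\mathbf x)=g_{f_{\max}}\Big(\sum_{j=1}^{d_L}\sigma_jz_{L,j}(\mathbf x)\Big).\tag{1}
$$

Here $g_{f_{\max}}$ clips its argument to $[-f_{\max},f_{\max}]$. The $Z_{l,j}$ are independent centered Matérn processes on $\mathbb R$ with unit variance, unit range and smoothness $\nu=q-1/2$, where $q\in\mathbb N^+$.

The vector $\boldsymbol\eta$ collects the products $\beta_{l,j}\mathbf w_{l,j}$ and the scales $\sigma_j>0$. It is independent of the activations and has a proper prior $\pi$, the hyperprior, that does not depend on $n$. Write $\Pi$ for the resulting prior on $f$.

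The data $\mathcal D_n$ are $n$ independent pairs with $Y_i=f_0(\mathbf X_i)+\varepsilon_i$, where $\mathbf X_i\sim P_X$ and $\varepsilon_i\sim\mathcal N(0,\sigma_{0,*}^2)$ are independent. The posterior $\Pi_n$ uses the Gaussian likelihood with a fixed nugget $\sigma_0^2$.

The Hölder ball $\mathcal H^s(R)$ consists of functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $R$, and whose derivatives of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $R$.

**Assumption 2.1.**

- **(A1)** (Clipping and nugget). $\|f_0\|_\infty\le R\le f_{\max}-1$ and $\sigma_0^2>\sigma_{0,*}^2>0$.
- **(A2)** (Kernel and hyperprior). $\nu\ge5/2$, and $\pi$ has a density bounded below by $c(1+\|\boldsymbol\eta\|)^{-C}$ on its parameter space, for some $c,C>0$.

Independent standard normal weights with half-Cauchy inverse ranges and scales satisfy the density condition. The lower bounds do not use (A2).

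With $\|\cdot\|_P$ denoting the $L_2(P_X)$ norm, define

$$
\mathcal R_n(f_0)=\mathbb E\int\|f-f_0\|_P^2\,d\Pi_n(f),\qquad
\varphi(\epsilon)=-\log\Pi(\|f-f_0\|_P\le\epsilon).
$$

By Jensen's inequality, $\mathcal R_n(f_0)$ also bounds the risk of the posterior mean.

In counts of gates, layers and neurons, $O(\cdot)$ hides absolute constants. The constants $c,C$ may depend on all fixed quantities, including $p$, the smoothness and the architecture. In upper bounds they do not depend on $P_X$ or on $f_0\in\mathcal H^s(R)$.

**Lemma 2.1 (Risk and prior mass).** *Under (A1), for all $n\ge1$ and $\epsilon>0$,*

$$
\mathcal R_n(f_0)\le C\Big\{\epsilon^2+\frac{\varphi(\epsilon)}n\Big\},\qquad
\varphi\Big(\sqrt{2\mathcal R_n(f_0)}\Big)\le C\Big\{1+\sum_{k=0}^{n-1}\mathcal R_k(f_0)\Big\}.\tag{2}
$$

An inflated nugget amounts to tempering the likelihood, and (2) follows from standard information-theoretic arguments [2, 31]. The main work is to bound $\varphi$ from both sides.

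## 3 Fast polynomial evaluation by nonparametric neurons

### 3.1 Circuits simulated by a GNet

Fix an integer $B\ge1$, let $N$ be large, and set $\Lambda=N^{1/20}$. A *circuit* consists of layers of gates. Each gate receives an affine function $t$ of the outputs of the preceding layer. There are three types of gate.

- An *arithmetic gate* returns $t$ or $t^2$. Such gates carry values forward and compute products by polarization.
- A *table gate* has a finite domain $\mathcal T\subset\mathbb Z$ and returns a stored value $F(t)$. It has $|\mathcal T|$ entries.
- A *rounding gate* has domain $[-\Lambda,\Lambda]$ and is specified by a 1-Lipschitz map $g$ of this interval into itself. It returns the integer $k$ if $|g(t)-k|\le1/3$. If there is no such integer, it may return any number within distance 2 of $g(t)$. We denote its output by $[g(t)]$.

All coefficients and stored values must be at most $N^B$ in absolute value. A *run* is an evaluation with some choice of permitted outputs. An input is *admissible* if, whatever choices are made, every gate receives an argument in its domain, and all arguments and outputs are at most $N^B$ in absolute value.

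**Lemma 3.1 (Simulation).** *Assume (A2). Fix layer widths with $G$ gates in total and one final gate. The GNet obtained by repeating each layer $O(\log(2GB))$ times has the following property for all large $N$. For every circuit with these widths and $T\le N$ table entries in total, there is an event of prior probability at least*

$$
\exp\{-C(T+N^{3/5})\log N\}
$$

*on which, at every admissible $\mathbf x\in\mathcal X$, the unclipped network output is within $N^{-B}$ of the output of some run.*

### 3.2 Digits, polynomials and smooth functions

Digit extraction is a familiar tool for neural networks [3]. The next lemma performs it exactly, although a rounding gate is unreliable on a third of each unit interval.

**Lemma 3.2 (Exact digits).** *Fix an integer $k\ge1$ and a power of two $D\ge2$. For large $N$, the following can be computed exactly in every run, without tables.*

1. *The floor $\lfloor t\rfloor$, when $|t|\le N^k$ and $\operatorname{dist}(t,\mathbb Z)\ge N^{-k}$, with width $O(1)$, depth $O(k)$ and $B=O(k)$.*
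2. *The quotient $\lfloor X/Y\rfloor$, for an integer input $0\le X\le N^k$ and a fixed integer $1\le Y\le N^k$, at the same cost.*
3. *All base-$M$ digits of an integer $0\le X<M^D$, for a fixed integer $2\le M\le N$, with $O(D\log D)$ gates, depth $O(D)$ and $B=O(D)$.*

**Lemma 3.3 (Polynomial evaluation with few tables).** *Let $r\ge2$ be an integer, let $b=\lceil\log_2r\rceil$, and let $D$ be the least power of two with $D\ge4br$. Let $Q_1,\dots,Q_I$ be polynomials in $p$ variables of degree less than $r$, with coefficients bounded by $\alpha\le N$. Let $M\ge2$ be an integer with $IM^{pb}\le N$.*

*For large $N$, there is a circuit that maps $(i,M^D\boldsymbol\xi)$ to a number within $C\alpha M^{-D}$ of $Q_i(\boldsymbol\xi)$, for all $i\le I$ and $\boldsymbol\xi\in[0,1)^p\cap M^{-D}\mathbb Z^p$. It has $O(prb^3)$ gates, depth $O(rb^2)$, $B=O(rb)$, and at most $CIM^{pb}$ table entries. Its widths depend only on $r$ and $p$.*

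The tables store values of the polynomials instead of coefficients. We first lower the degree by the inverse Kronecker substitution of Kedlaya and Umans [12]. We then pass a curve through the query point and through points of a small integer grid, and interpolate along it. This second idea goes back to Toom's multiplication algorithm [27], and related curves are used for evaluation over finite fields [6].

**Lemma 3.4 (Smooth functions).** *Let $r\ge2$ and $p\ge1$ be integers, and let $b=\lceil\log_2r\rceil$. There are layer widths with $O(p^2rb^4)$ gates and depth $O(rb^2)$, an integer $B$ with $r\le B=O(rb)$, and an integer $u\ge1$ with the following property.*

*Let $0<s\le r$, let $h$ be a sufficiently small integer power of $2^{-u}$, and put $N=h^{-p}$. For every $f_0\in\mathcal H^s(R)$ and every $P_X$, there is a circuit with these widths and at most $CN/\log N$ table entries such that, outside a set of $P_X$-probability at most $2ph^{2r}$, the input is admissible and every run returns $f_0(\mathbf x)$ within $Ch^s$.*

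Lemma 3.3 needs more storage than a list of coefficients, so it cannot be applied at the finest resolution $h$. We apply it at $O(pb)$ coarser resolutions. The remaining detail is read from one shared codebook, following Lupanov's principle of local coding [18]. The resulting factor $1/\log N$ cancels the logarithm in Lemma 3.1.

## 4 Theoretical studies of network size

### 4.1 Predictive risk bounds

**Theorem 4.1 (Minimax rate with a fixed architecture).** *For all integers $p\ge1$ and $r\ge2$, there is an architecture, depending only on $p$ and $r$, with*

$$
m=O\big(p^2r\log^5(pr)\big),\qquad L=O\big(r\log^3(pr)\big),
$$

*such that the following holds under Assumption 2.1. For every $0<s\le r$, uniformly over $f_0\in\mathcal H^s(R)$ and all distributions $P_X$ on $\mathcal X$,*

$$
\varphi(\epsilon)\le C\epsilon^{-p/s}\quad(0<\epsilon\le1),\qquad
\mathcal R_n(f_0)\le Cn^{-2s/(2s+p)}\quad(n\ge1).
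$$

This is the minimax rate under the uniform design [26]. Neither $n$ nor $s\le r$ enters the prior. The circuits appear only in the proof, and the model itself is the fully connected network (1).

### 4.2 Limits of a fixed architecture

The state $\boldsymbol\theta(t)=(Z(t),Z'(t),\dots,Z^{(q-1)}(t))$ of a Matérn process is Markov [11]. Given state values at no more than $N$ locations, let $\hat z(t)$ and $\hat\sigma^2(t)$ be the conditional mean and variance of $Z(t)$. For any real $\xi$, we call

$$
t\mapsto\hat z(t)+\xi\hat\sigma(t)
$$

a *kriging neuron with at most $N$ knots*. A *kriging network* is the unclipped network (1), with any $\boldsymbol\eta$ and with kriging neurons as activations.

**Lemma 4.1 (From prior mass to a deterministic network).** *Assume (A1). Let $0<\gamma<1$, $N\in\mathbb N^+$ and $\epsilon\sqrt{2/\gamma}<1$. If $\varphi(\epsilon)\le\gamma^2N/2$, then some kriging network $F$ of the same architecture, with at most $N$ knots per neuron, satisfies*

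$$
P_X\big(|F-f_0|>\epsilon\sqrt{2/\gamma}\big)\le\gamma .
$$

The proof conditions on randomly chosen observations, as in the pinning arguments of [20, 23]. It needs no bound on the weights or inverse ranges.

For a given architecture, put

$$
a=6p^2L(14qm)^{1/p}.\tag{3}
$$

**Lemma 4.2 (Saturation of kriging networks).** *Let $P_X$ be uniform. For every architecture and all $s,R>0$, there are $\gamma\in(0,1)$ and an infinitely differentiable $f_0\in\mathcal H^s(R)$ with the following property. For all large $N$, every kriging network $F$ with at most $N$ knots per neuron satisfies $P_X(|F-f_0|>N^{-a})>\gamma$.*

**Theorem 4.2 (Saturation for every hyperprior).** *Assume (A1), let $q\ge1$, and let $P_X$ be uniform. For every architecture and all $s,R>0$, there is an infinitely differentiable $f_0\in\mathcal H^s(R)$ such that, for every hyperprior $\pi$,*

$$
\varphi(\epsilon)\ge c\epsilon^{-1/a}\ \text{ for all small }\epsilon,\qquad
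\limsup_{n\to\infty}n^{\kappa}\mathcal R_n(f_0)=\infty\ \text{ for all }\kappa>\frac{2a}{2a+1}.
$$

*In particular, $\mathcal R_n(f_0)\lesssim n^{-2s/(2s+p)}$ can hold throughout $\mathcal H^s(R)$ only if*

$$
s\le6p^3L(14qm)^{1/p}.\tag{4}
$$

Call an architecture *$s$-optimal* if, for some hyperprior, $\sup_{f_0\in\mathcal H^s(R)}\mathcal R_n(f_0)\lesssim n^{-2s/(2s+p)}$ under the uniform design. Let $m^*(s,p)$ be the least number of neurons in such an architecture.

**Corollary 4.1 (The number of neurons).** *Under (A1), for $q\ge3$ and $s\ge2$,*

$$
\Big(\frac{s}{84qp^3}\Big)^{p/(p+1)}\le m^*(s,p)\le O\big(p^2s\log^5(ps)\big).
$$

*An $s$-optimal architecture with $L$ layers has at least $(14q)^{-1}\{s/(6p^3L)\}^p$ neurons.*

For fixed $q$, the two bounds give $m^*(s,p)=s^{1+o(1)}$ whenever $p\to\infty$ and $\log p=o(\log s)$. They also show that large depth is necessary for the size in Theorem 4.1. For fixed $p$, an $s$-optimal network with $s^{1+o(1)}$ neurons has at least $s^{1-1/p-o(1)}$ layers.

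## 5 Concluding remarks

Under Assumption 2.1, nonparametric neurons remove the need for a network to grow with the sample size. The network must still grow with the smoothness to be exploited, and depth reduces this growth from at least $s^p$ to nearly $s$.

The theorems describe the exact posterior. They give no guarantee for the gradient-based training in [10], and the constants in the risk bound are large. We have not treated a nugget equal to the true noise variance. The lower bound concerns the posterior risk $\mathcal R_n$, and we do not prove it for the posterior mean alone. For fixed $p$, a factor of $s^{1/(p+1)}$, up to logarithms, remains between the two bounds on $m^*(s,p)$.

# Supplementary Material

## S1 Proof of Lemma 2.1

Write $\Delta=f-f_0$ and

$$
\ell_n(f)=\sum_{i=1}^n\frac{2\varepsilon_i\Delta(\mathbf X_i)-\Delta(\mathbf X_i)^2}{2\sigma_0^2},\qquad
\mathcal Z_n=\int e^{\ell_n}d\Pi,
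$$

so that $d\Pi_n=e^{\ell_n}d\Pi/\mathcal Z_n$. Put $\lambda=\sigma_0^2/\sigma_{0,*}^2>1$. Integrating out the noise gives

$$
\mathbb E(e^{t\ell_1}\mid\mathbf X_1)=\exp\{-t(1-t/\lambda)\Delta(\mathbf X_1)^2/(2\sigma_0^2)\}.
$$

Hence $\mathbb Ee^{\lambda\ell_n}=1$. Since $|\Delta|\le2f_{\max}$, we also have $\mathbb Ee^{\ell_n}\le e^{-cn\|\Delta\|_P^2}$. Jensen's inequality now yields

$$
cn\mathcal R_n\le\mathbb E\log\int e^{\ell_n+cn\|\Delta\|_P^2}d\Pi-\mathbb E\log\mathcal Z_n\le-\mathbb E\log\mathcal Z_n .
$$

Restricting $\mathcal Z_n$ to the $\epsilon$-ball and applying Jensen's inequality again bounds the last term by $\varphi(\epsilon)+n\epsilon^2/(2\sigma_0^2)$. This proves the first claim.

For the second, Jensen's inequality under $\Pi_k$ gives $-\mathbb E\log(\mathcal Z_{k+1}/\mathcal Z_k)\le\mathcal R_k/(2\sigma_0^2)$. Let

$$
\mathcal K=\mathrm{KL}(\Pi_n\|\Pi)=\int\ell_n\,d\Pi_n-\log\mathcal Z_n .
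$$

The variational inequality $\lambda\int\ell_nd\Pi_n\le\mathcal K+\log\int e^{\lambda\ell_n}d\Pi$ implies $\lambda\,\mathbb E\int\ell_nd\Pi_n\le\mathbb E\mathcal K$. Therefore

$$
(1-1/\lambda)\,\mathbb E\mathcal K\le-\mathbb E\log\mathcal Z_n\le\sum_{k<n}\mathcal R_k/(2\sigma_0^2).
$$

The measure $\bar\Pi=\mathbb E\Pi_n$ satisfies $\mathrm{KL}(\bar\Pi\|\Pi)\le\mathbb E\mathcal K$ by convexity. It gives mass at least $1/2$ to $S=\{\|\Delta\|_P^2\le2\mathcal R_n\}$. The claim follows from $\mathrm{KL}(\bar\Pi\|\Pi)\ge\bar\Pi(S)\log\{1/\Pi(S)\}-\log2$. ∎

## S2 Proof of Lemma 3.1

The reproducing kernel Hilbert space of $Z$ is the Sobolev space $H^q(\mathbb R)$, with an equivalent norm $\|\cdot\|_{\mathbb H}$.

**Lemma S1.** *Let $\nu\ge5/2$, let $\mathcal T\subset\mathbb R$ be finite, let $0<\omega<1$, and let $A\ge\max(1,\|g\|_{\mathbb H})$. With probability at least $e^{-1/2}(c\omega/A)^{3|\mathcal T|}$,*

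$$
|AZ(t)-g(t)|\le\omega+CA\operatorname{dist}(t,\mathcal T)^{9/4}\quad\text{whenever }\operatorname{dist}(t,\mathcal T)\le1.\tag{S1}
$$

*Proof.* The paths of $Z''$ are locally Hölder of order $1/4$. Choose $C$ so that the corresponding seminorm on $[-1,1]$ is at most $C$ with probability at least $1/2$. For each $\tau\in\mathcal T$, consider this event on $[\tau-1,\tau+1]$, and the three events $|Z^{(i)}(\tau)|\le\omega/(3A)$ for $i=0,1,2$.

All these sets are closed, convex and symmetric in $C^2$ of a compact interval. The Gaussian correlation inequality [15, 24] states that an intersection of such sets has centered Gaussian measure at least the product of their measures. By stationarity, that product is at least $(c\omega/A)^{3|\mathcal T|}$. On the intersection, Taylor's theorem gives (S1) with $g=0$.

Finally, shifting a symmetric set by $v\in\mathbb H$ multiplies its probability by at least $e^{-\|v\|_{\mathbb H}^2/2}$ [28]. Take $v=g/A$. ∎

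We say that a neuron has *value* $AZ(t)$. The factor $A$ is absorbed into its outgoing weights, or into $\sigma_1$ for the last neuron. Although (1) has no biases, a constant input shift can be absorbed by applying Lemma S1 to a translate of $Z$.

Set $\omega=N^{-6GB}$. We replace each gate by a chain of neurons, with a common length $O(\log(2GB))$ for all chains. We allow an additional error of at most $\omega$ in the input of every neuron. This allowance will cover the randomness of the weights.

Suppose that a gate has an argument $t$ arising from an admissible input, and that its chain receives $\tilde t$ with $|\tilde t-t|\le e\le1/200$. We construct events on which the chain returns a permitted output of the gate up to an error $N^{2B}(e+\omega)$.

**Arithmetic gates.** Let $\chi$ be a smooth compactly supported function equal to 1 on $[-1,1]$, and let $\delta=\omega^4N^{-10B}$. For $i\in\{1,2\}$, apply Lemma S1 with $g(v)=(v/\delta)^i\chi(v)$, $\mathcal T=\{0\}$ and $A=C\delta^{-2}$. For $|t|\le2N^B$,

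$$
|AZ(\delta t)-t^i|\le\omega+C\delta^{1/4}N^{9B/4}\le2\omega .
$$

One such neuron, followed by neurons of the same kind with $i=1$, has the required accuracy.

**Table gates.** Let $g$ be a sum of disjoint translates of a smooth bump, scaled so that $g=F(\tau)$ within distance $1/4$ of each $\tau\in\mathcal T$. We may take $A=CN^{B+1/2}$. By (S1), the error is at most $CN^{B+1/2}(e+\omega)$. Complete the chain with identity neurons.

**Rounding gates.** Extend $g$ by constants, mollify it at a fixed scale, and cut it off outside $[-\Lambda-3,\Lambda+3]$. This gives a target for the first neuron that is within $1/100$ of $g$ and is 1-Lipschitz on that interval.

The remaining neurons have as target a smooth nondecreasing staircase $S$, cut off in the same way. It satisfies $S(v+1)=S(v)+1$ and $S=0$ on $[-0.45,0.45]$. Both targets allow $A=C\Lambda^{3/2}$.

Let $\mathcal T$ consist of the multiples of $1/\lceil\sqrt N\rceil$ in $[-\Lambda-4,\Lambda+4]$. It contains the integers of this interval and has at most $N^{3/5}$ points. Since $\Lambda^{3/2}N^{-1/8}\to0$, each neuron has error at most

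$$
\omega+\operatorname{dist}(v,\mathcal T)^2\le\omega+1/N
$$

at an input $|v|\le\Lambda+3$. In particular, the first value is within $0.03$ of $g(t)$.

If $|g(t)-k|\le1/3$ for an integer $k$, the second value is within $e_2\le\omega+1/N$ of $k$. Later errors satisfy $e_{i+1}\le\omega+(e_i+\omega)^2$, so they are at most $4\omega$ after $O(\log(2GB))$ steps. If there is no such integer, all values remain in $[\lfloor g(t)\rfloor-0.1,\lceil g(t)\rceil+0.1]$. The last value is then itself a permitted output.

**Combining the chains.** At an admissible input, build a run layer by layer using the permitted outputs just identified. The largest discrepancy $E_l$ after circuit layer $l$ satisfies $E_0=0$ and $E_l\le N^{4B}(E_{l-1}+\omega)$. Hence

$$
E_l\le lN^{4Bl}\omega\le GN^{-2GB}.
$$

For large $N$, this keeps all input errors below $1/200$ and makes the final error at most $N^{-B}/2$.

The construction specifies a vector $\boldsymbol\eta^*$ with entries at most $N^C$ in absolute value. All raw neuron outputs are at most $2N^B$ in absolute value, because $A\ge1$. For a sufficiently large constant $C'$, changing each entry of $\boldsymbol\eta^*$ by at most $N^{-C'}$ therefore adds at most $\delta\omega$ to each raw input, which is within the allowance. The change in $\sigma_1$ adds at most $N^{-B}/2$ to the output.

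By (A2), this box of parameters has probability at least $N^{-C''}$. The activation events are independent of one another and of $\boldsymbol\eta$. Each has $\log(A/\omega)\le C\log N$, and together they involve at most $T+CN^{3/5}$ points. Multiplying the probabilities proves the lemma. ∎

## S3 Proofs of Lemmas 3.2 and 3.3

### S3.1 Proof of Lemma 3.2

Write $\|y\|=\operatorname{dist}(y,\mathbb Z)$. Say that a triple $(u,v,w)$ *encodes* $y$ if the following hold.

- If $\|y\|\le1/3$, then $u$ is the representative of $y$ modulo 1 in $[-1/3,1/3]$.
- If $\|y\|\ge1/6$, then $v=y-\lfloor y\rfloor$.
- If $\|y\|\le1/6$, then $w=1$. If $\|y\|\ge1/3$, then $w=0$.

These conditions depend only on $y$ modulo 1. They are preserved by affine combinations of triples.

Let $\psi_0:\mathbb R\to[0,1]$ be periodic and 6-Lipschitz, equal to 1 where $\|y\|\le1/6$ and to 0 where $\|y\|\ge1/3$. For $|y|\le\Lambda/6$, three rounding gates produce

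$$
\mathbf E(y)=\big(y-[y],\ y-[y-\tfrac12],\ [\psi_0(y)]\big).
$$

In every run, this triple encodes $y$ and has entries at most 3 in absolute value.

Put $V=\lceil N^{1/30}\rceil$. If $(u,v,w)$ encodes $y$, then

$$
w\,\mathbf E(Vu)+(1-w)\,\mathbf E(Vv)\tag{S2}
$$

encodes $Vy$. Indeed, if $\|y\|\le1/6$, only the first term is present and $u\equiv y$. If $\|y\|\ge1/3$, only the second is present and $v\equiv y$. Otherwise both triples encode $Vy$.

Start from $\mathbf E(t/V^{30k})$ and apply (S2) $30k$ times. The entries stay bounded by a constant depending only on $k$. Since $V=o(\Lambda)$, all rounding gates receive arguments in their domains. We obtain a triple $(u,v,w)$ that encodes $t$.

Next we find the sign of $u$. Let $\psi_1,\psi_2:\mathbb R\to[0,1]$ be 1-Lipschitz. Take $\psi_1=1$ on $[-1,1]$ and $\psi_1=0$ outside $[-2,2]$. Take $\psi_2=1$ on $(-\infty,-1]$ and $\psi_2=0$ on $[1,\infty)$. Starting from $u_0=u$, iterate

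$$
u_{i+1}=u_i\big(1+V[\psi_1(Vu_i)]^2\big).
$$

This preserves the sign and never decreases the modulus. It multiplies by $1+V$ when $|u_i|\le1/V$, and it changes nothing when $|u_i|\ge2/V$. Thus $|u_i|\le\max(|u|,20)$ throughout.

If $\|t\|\le1/3$, then $|u|\ge N^{-k}$, so $|u_{30k}|\ge1/V$. In that case $\zeta=[\psi_2(Vu_{30k})]$ equals $\mathbf 1\{u<0\}$. If $\|t\|>1/3$, then $w=0$. In all cases,

$$
\lfloor t\rfloor=t-w(u+\zeta)-(1-w)v .
$$

Only $O(1)$ values are carried at any time. This proves part 1.

Part 2 follows from $\lfloor X/Y\rfloor=\lfloor(X+1/2)/Y\rfloor$, since the last argument is at distance at least $1/(2Y)$ from $\mathbb Z$.

For part 3, divide by $M^{D/2}$ and recurse in parallel on the quotient and the remainder. Stage $i$ consists of $2^i$ circuits of width $O(1)$ and depth $O(D/2^i)$. Each of the $\log_2D$ stages therefore has $O(D)$ gates, and the depths sum to $O(D)$. ∎

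### S3.2 Proof of Lemma 3.3

Put $\ell=pb$. Every exponent less than $r$ has a binary expansion with $b$ digits. Hence there is a multilinear polynomial $\tilde Q_i$ in $\ell$ variables, with the same coefficients as $Q_i$, such that

$$
Q_i(\boldsymbol\xi)=\tilde Q_i\big((\xi_k^{2^j})_{1\le k\le p,\ 0\le j<b}\big).
$$

Compute $y_{k,0}=\xi_k$ and $y_{k,j+1}=M^{-D}\lfloor M^Dy_{k,j}^2\rfloor$. Each step divides the integer $(M^Dy_{k,j})^2$ by $M^D$, so Lemma 3.2 applies. By induction, $|y_{k,j}-\xi_k^{2^j}|\le(2^j-1)M^{-D}$. The resulting vector $\mathbf y\in[0,1)^\ell$ therefore satisfies

$$
|\tilde Q_i(\mathbf y)-Q_i(\boldsymbol\xi)|\le C\alpha M^{-D}.
$$

This stage has depth $O(bD)$ and width $O(pb)$.

Now extract the digits of all coordinates of $\mathbf y$, using $O(\ell D\log D)$ gates. Write

$$
\mathbf y=\sum_{j=1}^D\mathbf c_jM^{-j},\quad\mathbf c_j\in\{0,\dots,M-1\}^\ell,\qquad
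\boldsymbol\Gamma(t)=\sum_{j=1}^D\mathbf c_jt^j .
$$

Then $\boldsymbol\Gamma(1/M)=\mathbf y$, and $\tilde Q_i\circ\boldsymbol\Gamma$ is a univariate polynomial of degree at most $\ell D$. Lagrange interpolation gives the exact identity

$$
\tilde Q_i(\mathbf y)=\sum_{t=0}^{\ell D}\lambda_t\,\tilde Q_i(\boldsymbol\Gamma(t)),\qquad
\lambda_t=\prod_{\substack{0\le t'\le\ell D\\t'\ne t}}\frac{1/M-t'}{t-t'}.\tag{S3}
$$

The coefficients $\lambda_t$ are bounded by a constant and do not depend on the input.

For each $t$ in (S3), the point $\boldsymbol\Gamma(t)$ lies in $\{0,\dots,C_1M-1\}^\ell$, where $C_1=D(\ell D)^D$ is a constant. Number the pairs consisting of an index $i$ and a point of this grid in mixed radix. The number assigned to $(i,\boldsymbol\Gamma(t))$ is an affine function of $i$ and the digits. One table gate with $I(C_1M)^\ell$ entries thus returns $\tilde Q_i(\boldsymbol\Gamma(t))$. We use $\ell D+1$ such gates and one final gate to evaluate (S3).

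Since $D=O(rb)$ and $\log D=O(b)$, the counts are as stated. Table addresses and values are at most $CN^2$, and all other numbers are at most $N^{O(D)}$. ∎

## S4 Proofs of Lemma 3.4 and Theorem 4.1

### S4.1 Proof of Lemma 3.4

Let $K=\binom{r-1+p}{p}\le r^p$, and let $J$ be the least integer with $2^J\ge4r(K+p)$. Then $J=O(pb)$. Take $u=2^{J+1}b$ and take $D$ as in Lemma 3.3. For $0\le j\le J$, define

$$
U_j=h^{-2^{-j}},\qquad H_j=hU_j,\qquad M_j=U_j^{1/(2b)} .
$$

All of these are integer powers of two. Moreover $H_0=1$ and $U_{j-1}=U_j^2$.

**Step 1: discretizing the input.** For $\tau\in(0,1)$, put

$$
\bar x_k=h^r\big\lfloor(h^{-r}-1)x_k+\tau\big\rfloor\in[0,1).
$$

Averaging over $\tau$ shows that, for some $\tau$, all $p$ arguments of the floor are at distance at least $h^{2r}$ from $\mathbb Z$, outside a set of $P_X$-probability at most $2ph^{2r}$. Fix this $\tau$ and consider only inputs outside that set.

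Lemma 3.2 computes $\bar{\mathbf x}$ with width $O(p)$ and depth $O(r)$. Since $\|\bar{\mathbf x}-\mathbf x\|_\infty\le2h^r$ and $r\min(s,1)\ge s$, we have $|f_0(\bar{\mathbf x})-f_0(\mathbf x)|\le Ch^s$.

Partition $[0,1)^p$ into half-open cubes of dyadic side $H\ge h$. Let $\boldsymbol\xi\in[0,1)^p$ be the local coordinate of $\bar{\mathbf x}$ in its cube. The vector $h^{-r}\bar{\mathbf x}$ has integer entries. Integer divisions therefore give both the index of the cube and $\lfloor U\boldsymbol\xi\rfloor$, for any fixed positive integer $U\le N^D$. This takes width $O(p)$ and depth $O(D)$.

**Step 2: the coarse resolutions.** Put $P_0=0$. For $1\le j\le J$, let $P_j$ equal, on each cube of side $H_j$, the Taylor polynomial of $f_0$ of degree $\lceil s\rceil-1$ at the lower corner. Then $|f_0-P_j|\le CH_j^s$ for all $j\ge0$.

The partitions are nested. On a cube of side $H_j$, the difference $P_j-P_{j-1}$ is thus a polynomial of degree less than $r$, bounded by $CH_{j-1}^s$. By equivalence of norms, its coefficients in local coordinates are at most

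$$
\alpha_j=CH_{j-1}^s=Ch^sU_j^{2s}.
$$

Truncate $\boldsymbol\xi$ to $D$ digits in base $M_j$, and apply Lemma 3.3 with $I=H_j^{-p}$. Since $M_j^D\ge U_j^{2r}$, this computes $(P_j-P_{j-1})(\bar{\mathbf x})$ within $C\alpha_jM_j^{-D}\le Ch^s$. The number of table entries is at most

$$
CH_j^{-p}M_j^{pb}=CNU_j^{-p/2}\le CN^{1-2^{-J-1}}=o(N/\log N).
$$

**Step 3: the remaining detail.** Let $U_*$ be the largest power of two with $U_*^p\le c_*\log N$, where $c_*>0$ is a small constant. Put $H=hU_*$. For large $N$, we have $U_*\le U_J$.

On a cube of side $H$, add and subtract the Taylor polynomial of $f_0$ at its corner. In local coordinates this gives

$$
f_0-P_J=Q(\boldsymbol\xi)+H^s\rho(\boldsymbol\xi).\tag{S4}
$$

Here $Q$ has degree less than $r$ and coefficients at most $Ch^sU_J^s$, and $\rho\in\mathcal H^s(C)$. These constants do not depend on $c_*$.

The ball $\mathcal H^s(C)$ has a uniform $\delta$-net with at most $\exp(C'\delta^{-p/s})$ elements [14]. Use $\delta=U_*^{-s}$, and round the coefficients of $Q$ to multiples of $h^s$. Choose $c_*$ with $C'c_*\le1/4$. Every function (S4) is then within $Ch^s$ of a member of one codebook of size at most $(CU_J^r)^KN^{1/4}$.

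Replacing $\boldsymbol\xi$ by $\boldsymbol\xi'=U_J^{-r}\lfloor U_J^r\boldsymbol\xi\rfloor$ changes (S4) by at most

$$
Ch^s\{U_J^{s-r}+(U_*/U_J)^s\}\le Ch^s.
$$

Two table gates now suffice. The first maps the index of the cube to the index of its codeword. It has $H^{-p}\le CN/\log N$ entries. The second maps a codeword index and $\boldsymbol\xi'$, numbered in mixed radix, to the value of that codeword at $\boldsymbol\xi'$. By the choice of $J$, its number of entries is at most

$$
CU_J^{r(K+p)}N^{1/4}\le CN^{1/2}.
$$

**Step 4: summation.** Run the $J$ circuits of Step 2 and the circuit of Step 3 in parallel. Pad them to a common depth and add their outputs. The sum is within $Ch^s$ of $f_0(\mathbf x)$.

There are $O(Jprb^3)=O(p^2rb^4)$ gates, and the depth is $O(rb^2)$. All numbers are at most $N^{O(D)}$. The widths depend only on $r$ and $p$, because $s$, $h$, $f_0$ and $P_X$ affect only the coefficients and the contents of the gates. ∎

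### S4.2 Proof of Theorem 4.1

Apply Lemma 3.1 to the widths in Lemma 3.4. Since $\log(2GB)=O(\log(pr))$, the architecture has the stated size and depth.

The table count $CN/\log N$ gives an event of prior probability at least $e^{-CN}$. Clipping does not increase the distance to $f_0$, so on this event

$$
\|f-f_0\|_P^2\le(Ch^s+N^{-B})^2+8pf_{\max}^2h^{2r}\le Ch^{2s}.
$$

Thus $\varphi(Ch^s)\le Ch^{-p}$ along a geometric sequence of values of $h$. Monotonicity of $\varphi$ gives $\varphi(\epsilon)\le C\epsilon^{-p/s}$ for all $0<\epsilon\le1$. The risk bound follows from (2) with $\epsilon=n^{-s/(2s+p)}$. ∎

## S5 Proof of Lemma 4.1

By averaging over $\pi$, there is a value of $\boldsymbol\eta$ given which the event $\{\|f-f_0\|_P\le\epsilon\}$ has probability at least $e^{-\gamma^2N/2}$. Fix this value. Let $\mathbb P$ be the prior law of the activations, and let $\mathbb Q$ be $\mathbb P$ conditioned on the event. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\gamma^2N/2$.

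Draw $\mathbf X_1,\dots,\mathbf X_N$ independently from $P_X$, independently of the activations. Let the record $S_i$ consist of $\mathbf X_i$ and the $m$ state vectors at the locations where the activations are evaluated on input $\mathbf X_i$. By data processing and the chain rule, some $i\le N$ satisfies

$$
\mathbb E_{\mathbb Q}\,\mathrm{KL}\big\{\mathbb Q(S_i\in\cdot\mid S_{<i})\,\big\|\,\mathbb P(S_i\in\cdot\mid S_{<i})\big\}\le\gamma^2/2 .
$$

Consider the hybrid law that draws $S_{<i}$ from $\mathbb Q$ and then draws $S_i$ from $\mathbb P(\cdot\mid S_{<i})$. By Pinsker's inequality, it is within total variation distance $\gamma/2$ of the law of $S_{\le i}$ under $\mathbb Q$.

The event $|f(\mathbf X_i)-f_0(\mathbf X_i)|>\epsilon\sqrt{2/\gamma}$ is determined by $S_i$. By Markov's inequality, its $\mathbb Q$-probability is at most $\gamma/2$. Its hybrid probability is therefore at most $\gamma$.

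We now describe $\mathbb P(\cdot\mid S_{<i})$. Reveal the states query by query and, within a query, layer by layer. Each new location is a function of what has already been revealed. By induction, at every stage the activations are conditionally independent, and each is a GP conditioned on its revealed states as if their locations had been fixed in advance.

Each activation is evaluated once per query. Given $S_{<i}$, the neuron outputs on $\mathbf X_i$ can thus be generated in order as

$$
\hat z_{l,j}(t)+\xi_{l,j}\,\hat\sigma_{l,j}(t),
$$

where $t$ is the current input of the neuron. The functions $\hat z_{l,j}$ and $\hat\sigma_{l,j}$ are determined by the $i-1$ earlier states of that neuron. The $\xi_{l,j}$ are independent standard normal variables, and $\mathbf X_i$ is independent of $(S_{<i},\boldsymbol\xi)$.

By Fubini's theorem, we can fix $S_{<i}$ and $\boldsymbol\xi$ so that the failure probability over $\mathbf X_i$ is at most $\gamma$. This fixes a kriging network with fewer than $N$ knots per neuron. Wherever its clipped output is at distance less than 1 from $f_0$, (A1) shows that clipping is inactive. The bound therefore holds for the unclipped network. ∎

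## S6 Proofs of Lemma 4.2, Theorem 4.2 and Corollary 4.1

We use two published facts. Here *definable* means first-order definable in the ordered real field with exponentiation, which is an o-minimal structure [30].

**(F1)** [1, 4]. Let $\mathcal A\subset\mathbb R^d\times\mathbb R^{d'}$ be definable. There is a constant $C$ such that, for any $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^{d'}$, the vector $(\mathbf 1\{(\mathbf x,\mathbf y_j)\in\mathcal A\})_{j\le N}$ takes at most $CN^d$ values as $\mathbf x$ ranges over $\mathbb R^d$.

**(F2)** [7]. Let $Q$ be a polynomial of degree at most $k$, and let $E\subset[0,1]^p$ have Lebesgue measure $|E|>0$. Then $\sup_{[0,1]^p}|Q|\le(4p/|E|)^k\sup_E|Q|$.

By equivalence of norms, (F2) gives a constant $c_1=c_1(k,p)>0$ with the following property. If $Q\ne0$ has largest coefficient $\|Q\|$ in absolute value and $0<\mu\le1$, then

$$
\big|\{\mathbf x\in\mathcal X:|Q(\mathbf x)|<c_1\mu^k\|Q\|\}\big|\le\mu/2.\tag{S5}
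$$

### S6.1 Proof of Lemma 4.2

**Step 1: the local form of a kriging network.** By the Markov property, a kriging neuron between consecutive knots depends only on those two knots, their states and $\xi$. Beyond the extreme knots, only one state matters.

The covariances of the states are piecewise products of polynomials and exponentials. Gaussian conditioning involves only these functions, matrix pseudoinverses and a square root. Hence there is one definable function $\Psi(t;\vartheta)$, with $\vartheta\in\mathbb R^{2q+4}$, that describes every kriging neuron on every interval cut out by its knots. The last coordinate of $\vartheta$ records whether zero, one or two knots are used.

Put $d_\vartheta=(2q+4)m$, and let $d_\eta$ be the dimension of $\boldsymbol\eta$. For $\boldsymbol\vartheta\in\mathbb R^{d_\vartheta}$, let $\Phi(\mathbf x;\boldsymbol\eta,\boldsymbol\vartheta)$ be the definable function obtained by using the activations $\Psi$ in the unclipped network.

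Consider a kriging network $F$ with at most $N$ knots per neuron. Once the intervals used in the layers before $l$ are specified, the inputs to layer $l$ belong to a fixed definable family of functions of $\mathbf x$. By (F1), comparing them with the knots produces at most $CN^p$ patterns. Induction over the layers partitions $\mathcal X$ into at most $CN^{pL}$ measurable sets. On each set, $F=\Phi(\cdot;\boldsymbol\eta,\boldsymbol\vartheta)$ for a single $\boldsymbol\vartheta$. The vector $\boldsymbol\eta$ is common to all the sets.

**Step 2: a random smooth target.** Define $k\ge1$ by $k+1=\lceil p(14qm)^{1/p}\rceil$, and now let $K=\binom{k+p}{p}$. Then

$$
K\ge\Big(\frac{k+p}p\Big)^p\ge14qm\ge2(1+d_\vartheta),\qquad
\frac a2\ge pL(k+1)+1.\tag{S6}
$$

Choose disjoint closed cubes $A_1,\dots,A_{d_\eta}\subset\mathcal X$ of a common volume $2\gamma>0$. Choose smooth functions $\chi_j$ equal to 1 on $A_j$ and to 0 on the other cubes. Set $f_0=\sum_j\chi_jQ_j$, where each $Q_j$ has degree at most $k$ and all monomial coefficients are independent and uniform on $[-c_0,c_0]$. For small $c_0$, every realization lies in $\mathcal H^s(R)$.

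Put $\epsilon=N^{-a}$ and $\mu=c_2N^{-pL}$, where $c_2>0$ is a small constant. Consider tuples $(\mathbf x_{j,i})_{j\le d_\eta,\,i\le K}$ with $\mathbf x_{j,i}\in A_j$. Call such a tuple a *witness* for $f_0$ if both of the following hold.

- **(i)** For each $j$, the matrix of the $K$ monomials evaluated at $\mathbf x_{j,1},\dots,\mathbf x_{j,K}$ has determinant at least $(c_1\mu^k)^K$ in absolute value.
- **(ii)** There are $\boldsymbol\eta,\boldsymbol\vartheta_1,\dots,\boldsymbol\vartheta_{d_\eta}$ with $|Q_j(\mathbf x_{j,i})-\Phi(\mathbf x_{j,i};\boldsymbol\eta,\boldsymbol\vartheta_j)|\le\epsilon$ for all $i,j$.

These conditions are definable jointly in the tuple and the coefficients, so they are measurable.

**Step 3: a good approximation gives many witnesses.** Suppose that $P_X(|F-f_0|>\epsilon)\le\gamma$ for some kriging network with at most $N$ knots per neuron. By Step 1 and the choice of $c_2$, each $A_j$ contains a set $E_j$ of measure at least $\mu$ on which $|Q_j-\Phi(\cdot;\boldsymbol\eta,\boldsymbol\vartheta_j)|\le\epsilon$ for a single $\boldsymbol\vartheta_j$. All tuples drawn from these sets satisfy (ii).

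Choose the points of $E_j$ one at a time. Let $\Delta_i$ be the leading $i\times i$ minor of the monomial matrix, with $\Delta_0=1$. As a polynomial in $\mathbf x_{j,i}$, the minor $\Delta_i$ has degree at most $k$ and has $\Delta_{i-1}$ as a coefficient. By (S5), the points of $E_j$ with $|\Delta_i|\ge c_1\mu^k|\Delta_{i-1}|$ have measure at least $\mu/2$. The witnesses therefore have Lebesgue measure at least $(\mu/2)^{Kd_\eta}$.

**Step 4: a fixed tuple is rarely a witness.** Fix a tuple that satisfies (i). The random vector $(Q_j(\mathbf x_{j,i}))_{j,i}$ lies in $[-R,R]^{Kd_\eta}$ and has density at most $C\mu^{-kKd_\eta}$.

Apply (F1) in the variables $(\boldsymbol\eta,\boldsymbol\vartheta_1,\dots,\boldsymbol\vartheta_{d_\eta})$ to the conditions

$$
\Phi(\mathbf x_{j,i};\boldsymbol\eta,\boldsymbol\vartheta_j)\le v\epsilon,\qquad v\in\mathbb Z,\quad|v\epsilon|\le R+2 .
$$

There are at most $C/\epsilon$ conditions. Hence the vectors $(\Phi(\mathbf x_{j,i};\boldsymbol\eta,\boldsymbol\vartheta_j))_{j,i}$ that lie in $[-R-1,R+1]^{Kd_\eta}$ meet at most $C\epsilon^{-d_\eta(1+d_\vartheta)}$ cells of the $\epsilon$-grid. The constant does not depend on the tuple, whose points enter (F1) only as parameters.

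By (S6), the value vectors for which (ii) holds lie in a set of volume at most $C\epsilon^{Kd_\eta/2}$. The tuple is thus a witness with probability at most $C(\epsilon^{1/2}\mu^{-k})^{Kd_\eta}$.

**Step 5: conclusion.** By Fubini's theorem and Markov's inequality, the witnesses have measure at least $(\mu/2)^{Kd_\eta}$ with probability at most

$$
C\big(\epsilon^{1/2}\mu^{-(k+1)}\big)^{Kd_\eta}\le CN^{\{-a/2+pL(k+1)\}Kd_\eta}\le CN^{-2}.
$$

By the Borel–Cantelli lemma, almost surely this happens for only finitely many $N$. Step 3 shows that any such realization of $f_0$ has the required property. ∎

### S6.2 Proof of Theorem 4.2

Take $f_0$ and $\gamma$ from Lemma 4.2. Neither depends on $\pi$. For small $\epsilon$, let $N=\lfloor(\epsilon\sqrt{2/\gamma})^{-1/a}\rfloor$, so that $\epsilon\sqrt{2/\gamma}\le N^{-a}$. If $\varphi(\epsilon)\le\gamma^2N/2$, then Lemma 4.1 produces a kriging network that contradicts Lemma 4.2. Hence $\varphi(\epsilon)\ge c\epsilon^{-1/a}$.

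Now suppose that $\mathcal R_n(f_0)\le Cn^{-\kappa}$ for some $\kappa>2a/(2a+1)$. Decreasing $\kappa$ if necessary, assume that $\kappa<1$. The second inequality in (2) and the monotonicity of $\varphi$ give

$$
cn^{\kappa/(2a)}\le\varphi(Cn^{-\kappa/2})\le Cn^{1-\kappa}
$$

for large $n$. This forces $\kappa\le2a/(2a+1)$, a contradiction.

Finally, $2s/(2s+p)\le2a/(2a+1)$ is equivalent to $s\le pa$, which is (4). ∎

### S6.3 Proof of Corollary 4.1

The upper bound is Theorem 4.1 with $r=\lceil s\rceil$. Solving (4) for $m$ gives the bound at depth $L$. Since $L\le m$ and $(14q)^{1/p}\le14q$, inequality (4) also gives $s\le84qp^3m^{(p+1)/p}$, which is the lower bound on $m^*(s,p)$. ∎
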